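\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}
\newcommand{\dyck}{\textsc{Dyck}(2)}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\down}{down}
\DeclareMathOperator{\dip}{dip}

\title{Quantum Streaming Lower Bounds for \dyck\\ with Proofs and with Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nayak and Touchette proved that a bounded-error quantum streaming algorithm making $T$ unidirectional passes needs $\Omega(\sqrt N/T^3)$ qubits to recognize \dyck\ on words of length~$N$. We prove a lower bound of $\Omega(\sqrt N/(T(T+h)))$ qubits that holds even if the algorithm has free access to an $h$-bit classical proof, written by an untrusted prover who knows the whole input but not the algorithm's coins. With polylogarithmic space and passes, the optimal length of such a proof is therefore $\sqrt N$ up to polylogarithmic factors; a classical verifier attains it. The main tool is a quantum cut-and-paste lemma that allows input-dependent initial states. We also develop a polynomial method for the problem. It gives the space bound $\Omega(N^{1/4}\sqrt{\log(1/\varepsilon)}/T)$ for algorithms without proofs and with error $2^{-\sqrt N}\le\varepsilon\le1/3$, as well as a lower bound for verifiers whose initial memory state is a quantum proof.
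\end{abstract}

\section{Introduction}

\subsection{Streaming Algorithms and Streaming Verifiers}

The language \dyck\ consists of the correctly nested words over two kinds of parentheses, $a,\bar a$ and $b,\bar b$. Its streaming complexity depends strongly on the direction in which the input is read. Magniez, Mathieu and Nayak~\cite{MMN} recognized it with $O(\sqrt{N\log N})$ bits in one pass, and with $O(\log^2N)$ bits in two passes that go in opposite directions. If all $T$ passes go from left to right, a randomized algorithm needs $\Omega(\sqrt N/T)$ bits, as shown by Chakrabarti, Cormode, Kondapally and McGregor~\cite{CCKM} and by Jain and Nayak~\cite{JN}. For quantum algorithms, Nayak and Touchette~\cite{NT} obtained the bound $\Omega(\sqrt N/T^3)$, which is the best published one we know of. All these lower bounds go through information cost trade-offs for the Augmented Index function.

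A standard way to get around a streaming lower bound is to let a powerful but untrusted party supply a proof. This is the annotated stream model of Chakrabarti, Cormode, McGregor and Thaler~\cite{CCMT}. For many problems, the algebraic protocol of Aaronson and Wigderson~\cite{AW} allows an $h$-bit proof to reduce the space by a factor of almost~$h$. We ask how much of the hardness of \dyck\ remains when the algorithm has both quantum memory and a proof.

The usual route to such a bound, due to Klauck~\cite{K03,K11}, is to repeat the verifier $O(h)$ times and guess the proof. This leaves an algorithm that accepts members of the language with exponentially small probability. The argument of Ref.~\cite{NT} controls probabilities only up to an additive error, so it says nothing about such an algorithm. For the same reason, its bound does not grow when the error is very small.

\subsection{Overview of Results}

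Throughout, $N$ is even and sufficiently large, passes go from left to right, and the error is at most $1/3$ unless stated otherwise. A verifier may consult a classical proof at any time, and is not charged for storing it. Section~\ref{sec:model} gives the definitions.

\begin{theorem}\label{thm:main}
For all $T\ge1$ and $h\ge0$, every $T$-pass quantum streaming verifier for \dyck\ with an $h$-bit classical proof uses
\[
\Omega\!\left(\frac{\sqrt N}{T\,(T+h)}\right)
\]
qubits on words of length~$N$.
\end{theorem}

The case $h=0$ replaces $T^3$ by $T^2$ in the theorem of Nayak and Touchette. This parallels the bounded-round lower bound for Disjointness, proved up to logarithmic factors by Braverman et al.~\cite{BGKMT} and without them by Yao and Zhou~\cite{YZ}. Our main concern is the dependence on~$h$, for which we know of no earlier bound. The proof length is added to one factor of $T$, and does not multiply $T^2$. In particular, proofs of $O(T)$ bits leave the bound $\Omega(\sqrt N/T^2)$ intact. For one pass, space plus proof length is $\Omega(N^{1/4})$.

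The theorem is nearly optimal in the following two senses.

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item[(a)] \dyck\ has a one-pass classical randomized verifier with $O(\log N)$ bits of space and a proof of $O(\sqrt N\log N)$ bits.
\item[(b)] Theorem~\ref{thm:main} holds under the promise that the input lies in the family $\mathcal H$ of Section~\ref{sec:words}. Under this promise, for all $T$ and $h$, there is a quantum verifier that uses $O\big((1+\sqrt N/(T(T+h)))\log^2N\big)$ qubits.
\end{enumerate}
\end{theorem}

Thus, with polylogarithmic space and passes, quantum memory shortens the best classical proof for \dyck\ by at most a polylogarithmic factor. We do not claim that the whole trade-off is attained without the promise.

A second, independent argument handles small error and quantum proofs.

\begin{theorem}\label{thm:more}
\begin{enumerate}
\item[(a)] Let $2^{-\sqrt N}\le\varepsilon\le1/3$. Every $T$-pass quantum streaming algorithm that recognizes \dyck\ with error $\varepsilon$, without a proof, uses $\Omega\big(N^{1/4}\sqrt{\log(1/\varepsilon)}/T\big)$ qubits.
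\item[(b)] Suppose a $T$-pass, $s$-qubit verifier for \dyck\ receives an $h$-bit classical proof and, as the initial state of its memory, a quantum proof. Then $(h+s)s^2T^2=\Omega(\sqrt N)$.
\end{enumerate}
\end{theorem}

Part (a) exceeds $\sqrt N/T^2$ once $\log(1/\varepsilon)$ is much larger than $\sqrt N/T^2$. We do not claim that either part is tight.

To prove Theorem~\ref{thm:main}, we use the repeated verifier only to \emph{prepare a state}. We run it on a superposition of well-formed words and condition on acceptance. One fixed proof is then good for the resulting superposition. Although the conditioning event is exponentially unlikely, it creates little information about a typical position of the input. From this state we construct a superposition of ill-formed words that a further run of the verifier accepts too often. The latter superposition need not arise from any protocol, because soundness holds for every ill-formed word. This is why the information in the prepared state is paid for only once, and not in every pass.

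The construction rests on a cut-and-paste lemma in the tradition of Refs.~\cite{JRS,JN,NT}. We replace the Uhlmann unitaries used there by canonical contractions, whose change across a message is bounded by the information in that message alone. That bound starts from a resolvent representation of entropy, which goes back to Petz~\cite{Petz}, and from completing a square in it. Yao and Zhou~\cite{YZ} introduced this device to quantum information complexity.

For Theorem~\ref{thm:more}, we show that the acceptance probability, as a function of the set of mismatched blocks, is exponentially close to a low-degree polynomial. Razborov~\cite{Raz} proved a statement of this kind for two-party protocols. It does not apply here, since every split of the stream into a prefix and a suffix gives an easy communication problem~\cite{MMN}. We use a matrix martingale to exploit the direction of the passes.

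\paragraph{Organization.}
Section~\ref{sec:prelim} contains definitions and background. Section~\ref{sec:red} turns a verifier into a family of two-party protocols. Section~\ref{sec:tools} develops the cut-and-paste lemma, and Section~\ref{sec:lb} proves Theorem~\ref{thm:main}. Theorem~\ref{thm:more} is proved in Section~\ref{sec:poly}, and Theorem~\ref{thm:upper} in Appendix~\ref{app:upper}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Information Measures}

All spaces are finite dimensional, and $\log$ has base~2. For positive semidefinite operators, normalized or not, let $\rH(\rho)=-\Tr\rho\log\rho$ and $\rD(\rho\|\omega)=\Tr\rho(\log\rho-\log\omega)$. We use the chain rule, data processing, and the bounds $0\le\rI(X:C|B)\le2\log\dim C$. If $\omega$ is a state and $\tau=\Tr\rho$, then
\begin{equation}\label{eq:D}
\rD(\rho\|\omega)\ge\tau\log\tau,\qquad\text{and}\qquad \rho\le2^\kappa\omega\ \Longrightarrow\ \rD(\rho\|\omega)\le\kappa\tau .
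\end{equation}
The implication follows from the operator monotonicity of the logarithm.

Let $u,v$ be vectors of arbitrary norm, with reduced operators $u_B,v_B$ on a register~$B$. Define
\[
\chi_B(u,v)=\rH\Big(\frac{u_B+v_B}2\Big)-\frac{\rH(u_B)+\rH(v_B)}2 .
\]
This is homogeneous of degree one in the pair $(u_B,v_B)$, and additive over direct sums. With $\tau=(\|u\|^2+\|v\|^2)/2>0$, we have
\begin{equation}\label{eq:chi}
\chi_B(u,v)=\tau\,\big(1-\rH(F|B)\big)
\end{equation}
in the state $\frac1{2\tau}(\ket0\bra0^F\otimes u_B+\ket1\bra1^F\otimes v_B)$. Hence $0\le\chi_B\le\chi_{BC}$.

\subsection{Quantum Streaming Algorithms and Verifiers}\label{sec:model}

A $T$-pass algorithm with space $s\ge1$ has an $s$-qubit register, initially in the state $\ket0$. On reading a symbol, it applies a channel that may depend on the symbol, its position, and the pass. It ends with a two-outcome measurement. All operations may also depend on a random string, the \emph{coins}, which is not charged as space. We impose no bound on time, so this includes the model of Ref.~\cite{NT}.

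A \emph{verifier with an $h$-bit classical proof} is a family $(\mathcal V_\pi)_{\pi\in\{0,1\}^h}$ of such algorithms. Let $p_\pi(w)$ be the probability, averaged over the coins, that $\mathcal V_\pi$ accepts~$w$. We require $\max_\pi p_\pi(w)\ge2/3$ if $w\in\dyck$, and $\max_\pi p_\pi(w)\le1/3$ otherwise. So the proof may depend on the entire input, but not on the coins. Any constant error below $1/2$ reduces to this case by running a constant number of copies side by side. When there is also a \emph{quantum proof}, the two maxima range over the initial state of the register as well.

\section{Reduction from Two-Party Protocols to \dyck}\label{sec:red}

\subsection{The Hard Words}\label{sec:words}

We use the \textsc{Ascension} instances of Ref.~\cite{MMN}, padded to a fixed length. Let $n=\lfloor\sqrt N/2\rfloor$. For $y\in\{a,b\}^k$ with $0\le k\le n$, put
\[
\up(y)=y_k\cdots y_1,\qquad \down(y)=\bar y_1\cdots\bar y_k,\qquad \dip(y)=\down(y)\up(y)\,(a\bar a)^{n-k}.
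\]
Given $x^1,\dots,x^n\in\{a,b\}^n$ and strings $y^1,\dots,y^n$ of length at most $n$, form the length-$N$ word
\begin{equation}\label{eq:word}
\up(x^1)\dip(y^1)\cdots\up(x^n)\dip(y^n)\ \down(x^n)\cdots\down(x^1)\,(a\bar a)^{N/2-2n^2}.
\end{equation}
It lies in \dyck\ if and only if every $y^i$ is a prefix of $x^i$. The family $\mathcal H$ consists of those words in which every $y^i$ agrees with $x^i$ except possibly in its last symbol.

Give $\up(x^i)$ to a player $\sA_i$, give $\dip(y^i)$ to a player $\sB_i$, and give the rest of the word, the \emph{descent}, to a player $\sD$. In each pass the register travels along
\[
\sA_1\to\sB_1\to\cdots\to\sA_n\to\sB_n\to\sD,
\]
and it returns to $\sA_1$ for the next pass. For fixed coins, each player applies a Stinespring isometry that depends only on its segment of the word, and keeps the environment. At the end, $\sD$ records the result coherently in an output qubit.

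Let $v=(x^i,\ell_i,\sigma_i)_{i\in[n]}$ be uniformly random, where $\ell_i\in[n]$ and $\sigma_i\in\{0,1\}$. Let $y^i$ be the prefix $x^i[1,\ell_i]$ if $\sigma_i=1$, and the empty string if $\sigma_i=0$. The resulting word is always well formed. We write $p_\pi(v)$ for its acceptance probability.

\subsection{Fixing the Proof}

Fix a $T$-pass, $s$-qubit verifier with an $h$-bit classical proof, and let $r=7(h+5)$.

\begin{lemma}\label{lem:filter}
There are a proof $\pi$ and a $T$-pass, $rs$-qubit algorithm without coins, the \emph{filter}, whose acceptance probability $f(v)$ satisfies
\[
\gamma:=\E f(v)\ge2^{-r}\qquad\text{and}\qquad \E\big[f(v)\,p_\pi(v)\big]\ge\tfrac35\gamma .
\]
\end{lemma}

\begin{proof}
Since $(10/9)^7>2$, we have $(2/3)^r\ge2^{h+5}(3/5)^r$. By completeness, every $v$ satisfies
\[
\sum_\pi p_\pi(v)^r\big(p_\pi(v)-\tfrac35\big)\ \ge\ \tfrac1{15}\big(\tfrac23\big)^r-2^h\big(\tfrac35\big)^r\ \ge\ 2^h\big(\tfrac35\big)^r .
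\]
So some $\pi$ has $\E[p_\pi^r(p_\pi-\frac35)]\ge2^{-r}$. Now $p_\pi^r$ is the probability that $r$ independent copies of $\mathcal V_\pi$, run side by side, all accept. By averaging, we can fix their coins so that the resulting probability $f$ obeys $\E[f(p_\pi-\frac35)]\ge2^{-r}$. Both claims follow.
\end{proof}

Let $\ket{\phi_v}$ be the players' final vector after running the filter on $v$, projected onto acceptance and divided by $\sqrt\gamma$. Let $\ket{\mathrm{in}(v)}$ be the basis state in which $\sA_i$ holds $(x^i,\ell_i)$, player $\sB_i$ holds $(\ell_i,x^i[1,\ell_i],\sigma_i)$, and $\sD$ holds $(x^1,\dots,x^n)$. Define the unit vector
\[
\ket\Psi=\sum_v\sqrt{\Pr[v]}\ \ket{\mathrm{in}(v)}\ket{\phi_v}.
\]
Starting from $\Psi$, the players run $\mathcal V_\pi$ a total of $r$ times in succession. Each \emph{run} uses fresh registers and independent coins, and touches the input registers only as controls. By Lemma~\ref{lem:filter}, each run rejects with probability at most $2/5$.

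\subsection{The Two-Party Protocols}\label{sec:two}

For $j\in[n]$, let Alice consist of $\sD,\sA_1,\sB_1,\dots,\sB_{j-1},\sA_j$, and let Bob consist of the other players. A run is then a two-party protocol with $2T$ messages of $s$ qubits, in which Alice produces the output.

Choose $j$ uniformly, and split the variables in $v$ other than $\sigma_j$ into three groups:
\begin{itemize}
\item the \emph{context} $c=(j,\ell,z,x^{j+1},\dots,x^n)$, where $\ell=\ell_j$ and $z=x^j[1,\ell]$;
\item Alice's private variables $e_{\rm A}$, namely $x^j[\ell+1,n]$ and $(x^i,\ell_i,\sigma_i)_{i<j}$;
\item Bob's private variables $e_{\rm B}=(\ell_i,\sigma_i)_{i>j}$.
\end{itemize}
Expectations over $c$ always refer to uniform $j$ and $v$. Given $c$, the pair $e=(e_{\rm A},e_{\rm B})$ is uniform over a product set.

For each context, we give Alice an input bit $\xi$ and Bob an input bit $\sigma$. If $\xi=1$, Alice flips the $\ell$th symbol of $x^j$, both in $\up(x^j)$ and in the descent. Bob uses $y^j=z$ if $\sigma=1$, and the empty string otherwise. The word lies in $\mathcal H$, and for every $e$ it is ill formed exactly when $\xi=\sigma=1$.

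For $\xi\sigma\in\{00,10,01\}$, the initial vector is
\[
\psi_c^{\xi\sigma}=\sum_e\sqrt{\Pr[e\,|\,c]}\ \ket{e_{\rm A}}\ket{e_{\rm B}}\ket{\phi_v}.
\]
Here $v$ is assembled from $c$, $e$ and $\sigma_j=\sigma$, with the flip applied if $\xi=1$. These vectors need not have norm one, but
\begin{equation}\label{eq:norm}
\E_c\big[\|\psi_c^{00}\|^2+\|\psi_c^{01}\|^2\big]=2 .
\end{equation}
The next section supplies an initial vector for the input $11$.

\section{Key Technical Tools}\label{sec:tools}

\subsection{Stable Transition Operators}

We first construct a bounded estimator for a classical bit that changes little when a nearly uninformative register is added.

\begin{lemma}\label{lem:est}
Let $M\in\{\pm1\}$ be a uniform classical bit, correlated with a quantum register $S$. There is a Hermitian contraction $\Gamma_S$ on $S$, determined by the state of $MS$, with the following properties.
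\begin{enumerate}
\item[(a)] Applying an isometry $U$ to $S$ replaces $\Gamma_S$ by $U\Gamma_SU^\dagger$.
\item[(b)] If the two conditional states of $S$ have orthogonal support projectors $P_+,P_-$, then $\Gamma_S=P_+-P_-$.
\item[(c)] If $C$ is a further register and $\rho'$ is the state of $SC$, then $\Tr\rho'(\Gamma_{SC}-\Gamma_S\otimes\id)^2\le6\,\rI(M:C|S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the conditional states of $S$ as $\rho\pm Z$. For $|\theta|<1$, the state $\rho_\theta=\rho+\theta Z$ has the same support as $\rho$, and $\rho_\theta\ge(1-|\theta|)\rho$. For $0<\lambda<1$, let $X=X_{\theta\lambda}$ be the unique operator on this support with
\begin{equation}\label{eq:syl}
\lambda\rho_\theta X+(1-\lambda)X\rho_\theta=Z,
\end{equation}
extended by zero. In an eigenbasis of $\rho_\theta$ with eigenvalues $p_i$, it has entries $Z_{ik}/(\lambda p_i+(1-\lambda)p_k)$. Define
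\[
\Gamma_S=\int_{-1}^1\!\int_0^1\frac{1-\theta^2}2\cdot\frac8\pi\sqrt{\lambda(1-\lambda)}\ X_{\theta\lambda}\,d\lambda\,d\theta .
\]
The integral converges because $\|X_{\theta\lambda}\|=O(1/(1-|\theta|))$ for fixed $\rho$. Property (a) is immediate. In case (b) we have $X=P_+/(1+\theta)-P_-/(1-\theta)$, which integrates to $P_+-P_-$.

To see that $\Gamma_S$ is a Hermitian contraction, use the Stieltjes transform of the semicircle law:
\[
\frac8\pi\int_0^1\frac{\sqrt{\lambda(1-\lambda)}}{\lambda p+(1-\lambda)q}\,d\lambda=\frac4{(\sqrt p+\sqrt q)^2}=4\int_0^\infty t\,e^{-t\sqrt p}e^{-t\sqrt q}\,dt .
\]
It gives $\Gamma_S=\int_{-1}^1\frac{1-\theta^2}2\Lambda_\theta(Z)\,d\theta$, where $\Lambda_\theta(Y)=4\int_0^\infty t\,e^{-t\sqrt{\rho_\theta}}\,Ye^{-t\sqrt{\rho_\theta}}\,dt$. The map $\Lambda_\theta$ is positive and sends $\rho_\theta$ to its support projector. Since $\rho\pm Z\ge0$, we have $-\rho_\theta/(1-\theta)\le Z\le\rho_\theta/(1+\theta)$. Hence $-\id/(1-\theta)\le\Lambda_\theta(Z)\le\id/(1+\theta)$, and integration gives $-\id\le\Gamma_S\le\id$.

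For (c), put $J=\Tr ZX$, and mark the corresponding objects for $SC$ with primes. The function $g(\theta)=\Tr\rho_\theta\ln\rho_\theta$ satisfies
\[
g''(\theta)=\sum_{i,k}|Z_{ik}|^2\,\frac{\ln p_i-\ln p_k}{p_i-p_k}=\int_0^1J\,d\lambda,
\]
where the quotient means $1/p_i$ if $p_i=p_k$. Also $\rI(M:S)\ln2=\frac12(g(1)+g(-1))-g(0)$. Applying Taylor's formula for $S$ and for $SC$, and subtracting, we get
\begin{equation}\label{eq:cmi}
\iint(1-|\theta|)(J'-J)\,d\lambda\,d\theta=2\ln2\cdot\rI(M:C|S).
\end{equation}
Consider the Hermitian form $\langle Y_1,Y_2\rangle=\Tr Y_1^\dagger(\lambda\rho'_\theta Y_2+(1-\lambda)Y_2\rho'_\theta)$. By Eq.~\eqref{eq:syl}, $\langle X',X'\rangle=J'$ and $\langle X\otimes\id,X'\rangle=\langle X\otimes\id,X\otimes\id\rangle=J$. So $Y=X'-X\otimes\id$ satisfies
\[
J'-J=\langle Y,Y\rangle\ge(1-\lambda)(1-|\theta|)\,\|Y\sqrt{\rho'}\|_2^2 .
\]
By the triangle inequality,
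\[
\|(\Gamma_{SC}-\Gamma_S\otimes\id)\sqrt{\rho'}\|_2\le\iint\frac4\pi(1+|\theta|)\sqrt\lambda\cdot\sqrt{(1-|\theta|)(J'-J)}\ d\lambda\,d\theta .
\]
The square of the first factor integrates to $112/(3\pi^2)$. The Cauchy--Schwarz inequality and Eq.~\eqref{eq:cmi} now give (c), as $224\ln2/(3\pi^2)<6$.
\end{proof}

Estimating the relative sign of two vectors yields an operator that moves one towards the other.

\begin{lemma}\label{lem:trans}
To any two vectors $u,v$ on registers $AB$ one can assign a contraction $W_A=W_A(u,v)$ on $A$ so that the following hold.
\begin{enumerate}
\item[(a)] For isometries $U_0,U_1$ on $A$, we have $W_A(U_0u,U_1v)=U_1W_A(u,v)U_0^\dagger$. Applying the same isometry on $B$ to both vectors leaves $W_A$ unchanged.
\item[(b)] $\|W_Au-v\|^2\le12\,\chi_B(u,v)$.
\item[(c)] For vectors on $ABC$, we have $\|(W_{AC}-W_A)u\|^2\le12\,(\chi_{BC}(u,v)-\chi_B(u,v))$.
\end{enumerate}
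\end{lemma}

\begin{proof}
If $u=v=0$, take $W_A=0$. Otherwise, scale both vectors so that $\|u\|^2+\|v\|^2=2$. Add a qubit $F$, choose $M\in\{\pm1\}$ uniformly, and prepare the unit vector $\varphi_M=(\ket0^Fu+M\ket1^Fv)/\sqrt2$. Set
\[
W_A=\bra1^F\,\Gamma_{FA}\,\ket0^F .
\]
Part (a) follows from Lemma~\ref{lem:est}(a), applied to $\ket0\bra0\otimes U_0+\ket1\bra1\otimes U_1$, and from the fact that $\Gamma_{FA}$ depends only on the state of $MFA$.

Each $\varphi_M$ is pure and has marginal $(u_B+v_B)/2$ on $B$, so $\rH(MFA)=1+\rH(B)$. Averaging over $M$ dephases $F$, so $\rH(FA)=\rH(FB)$. By Eq.~\eqref{eq:chi},
\begin{equation}\label{eq:dual}
\rH(M|FA)=\chi_B(u,v).
\end{equation}
Apply Lemma~\ref{lem:est}(b,c) with a copy of $M$ as the further register. This gives $\E_M\|(\Gamma_{FA}-M)\varphi_M\|^2\le6\chi_B$. The mean of the vector inside the norm is $(\Gamma_{FA}\ket0u-\ket1v)/\sqrt2$. Convexity and projection onto $\ket1^F$ give (b).

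For (c), two applications of Eq.~\eqref{eq:dual} show that $\rI(M:C|FA)=\chi_{BC}-\chi_B$. Hence $\E_M\|(\Gamma_{FAC}-\Gamma_{FA})\varphi_M\|^2\le6(\chi_{BC}-\chi_B)$. Since $\E_M\varphi_M=\ket0u/\sqrt2$, we conclude in the same way.
\end{proof}

\subsection{Cut-and-Paste with Input-Dependent Initial States}

Consider a two-party protocol in which Alice's isometries depend on a bit $\xi$, and Bob's on a bit~$\sigma$. Start it on the inputs $00,10,01$ from arbitrary vectors $\psi^{00},\psi^{10},\psi^{01}$. Let $A$ and $B$ denote the registers that the parties currently hold. For the initial vectors, define
\[
\alpha_0=\chi_B(\psi^{00},\psi^{10}),\qquad\beta_0=\chi_A(\psi^{00},\psi^{01}).
\]
For the vectors at the time when the $i$th message $C$ is in transit, define
\[
\alpha_i=(\chi_{BC}-\chi_B)(\psi^{00},\psi^{10}),\qquad\beta_i=(\chi_{AC}-\chi_A)(\psi^{00},\psi^{01}).
\]
Put $\Delta=\sum_{i\ge0}(\sqrt{12\alpha_i}+\sqrt{12\beta_i})$, and mark the final vectors with hats.

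\begin{lemma}\label{lem:cp}
There is an initial vector $\psi^{11}$, which depends on the other three initial vectors but not on the protocol, such that for every projector $\Pi$ on Alice's final registers,
\begin{align}
\|\Pi\hat\psi^{11}\|&\le\|\Pi\hat\psi^{10}\|+2\Delta,\label{eq:cp1}\\
\big|\,\|\Pi\hat\psi^{01}\|-\|\Pi\hat\psi^{00}\|\,\big|&\le\Delta,\label{eq:cp2}\\
\|\psi^{11}\|^2&\ge\|\psi^{10}\|^2+\|\psi^{01}\|^2-\|\psi^{00}\|^2-2\Delta\big(\|\psi^{10}\|+\|\psi^{01}\|\big).\label{eq:cp3}
\end{align}
\end{lemma}

\begin{proof}
Whenever no message is in transit, let $W=W_A(\psi^{00},\psi^{10})$ and $V=W_B(\psi^{00},\psi^{01})$, computed from the current vectors. Initially, set $\psi^{11}=WV\psi^{00}$. We track the three errors
\[
W\psi^{00}-\psi^{10},\qquad V\psi^{00}-\psi^{01},\qquad WV\psi^{00}-\psi^{11}.
\]
By Lemma~\ref{lem:trans}(b), their initial norms are at most $\sqrt{12\alpha_0}$, $\sqrt{12\beta_0}$ and $0$.

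Suppose Alice applies $U_\xi$. By Lemma~\ref{lem:trans}(a), $W$ becomes $U_1WU_0^\dagger$ and $V$ is unchanged. The errors are multiplied by $U_1$, $U_0$ and $U_1$, respectively, so their norms do not change. Bob's isometries are treated symmetrically.

Suppose Alice sends the $i$th message, and the operators change from $W,V$ to $W',V'$. The operator $V$ commutes with both $W$ and $W'$, so
\[
(W'V'-WV)\psi^{00}=W'(V'-V)\psi^{00}+V(W'-W)\psi^{00}.
\]
By Lemma~\ref{lem:trans}(c), the three norms grow by at most $\sqrt{12\alpha_i}$, $\sqrt{12\beta_i}$, and the sum of these two. Bob's messages are again symmetric. Thus all three errors have norm at most $\Delta$ throughout.

At the end, $\hat\psi^{11}$ is within $2\Delta$ of $V\hat\psi^{10}$, and $\hat\psi^{01}$ is within $\Delta$ of $V\hat\psi^{00}$. As $V$ is a contraction that commutes with $\Pi$, we get Eq.~\eqref{eq:cp1} and one direction of Eq.~\eqref{eq:cp2}. Tracking $W_B(\psi^{01},\psi^{00})$ gives the other direction, because $\chi$ is symmetric.

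Finally, the initial operators satisfy $(\id-W^\dagger W)\otimes(\id-V^\dagger V)\ge0$. Hence $\|\psi^{11}\|^2\ge\|W\psi^{00}\|^2+\|V\psi^{00}\|^2-\|\psi^{00}\|^2$. The bounds on the first two errors now give Eq.~\eqref{eq:cp3}.
\end{proof}

\section{Space Lower Bound for Verifiers}\label{sec:lb}

We return to the protocols of Section~\ref{sec:two}. Fix the coins of the $r$ runs. At any point of these runs, let
\[
I_{\rm A}=\E_c\,\chi_A(\psi_c^{00},\psi_c^{01}),\qquad I_{\rm B}=\E_c\,\chi_B(\psi_c^{00},\psi_c^{10}),
\]
evaluated on the current vectors. Local isometries change neither quantity. Each can increase only when the corresponding party receives a message, and can decrease only when that party sends one.

Let $\kappa=3rsT$, so that $4^{rsT}/\gamma\le2^\kappa$. We twice use the following observation. A uniformly random Pauli operator replaces a message by an uncorrelated, maximally mixed state. Yet if we apply such operators independently to $T$ messages of the filter, all of them equal the identity with probability $4^{-rsT}$.

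\subsection{Bounding Alice's Information}

\begin{lemma}\label{lem:alice}
Initially $I_{\rm A}\le3rsT/n$. Each message from Bob increases $I_{\rm A}$ by at most $2s/n$.
\end{lemma}

\begin{proof}
We work with the global state that evolves from $\Psi$. Let $G_j$ be all registers of $\sD,\sA_1,\sB_1,\dots,\sA_j$, including their inputs. Let $G_{n+1}$ be the registers of all players. Let $S_j$ be the outcome of measuring $\sigma_j$. Then $S_jG_j$ is obtained from $G_{j+1}$ by a channel on $G_{j+1}\setminus G_j$.

Both sides of the $j$th cut hold a copy of the context, while $e_{\rm A}$ and $e_{\rm B}$ each appear on one side only. So, up to an isometry on $G_j$, the state of $S_jG_j$ is
\[
\frac12\sum_\sigma\ket\sigma\bra\sigma\otimes\bigoplus_c\Pr[c\,|\,j]\ (\psi_c^{0\sigma})_A .
\]
By Eq.~\eqref{eq:chi} and the additivity and homogeneity of $\chi$,
\[
I_{\rm A}=\frac1n\sum_{j=1}^n\big(1-\rH(S_j|G_j)\big).
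\]
For every $j$, Bob's message in a given pass is the same register $C$, sent from $\sB_n$ to $\sD$. As in the direct sum argument of Ref.~\cite{NT}, data processing and the chain rule give
\[
\sum_j\rI(S_j:C\,|\,G_j)\le\sum_j\rI(G_{j+1}\setminus G_j:C\,|\,G_j)\le2s .
\]
This proves the second claim.

For the first claim, run the filter on $\sum_v\sqrt{\Pr[v]}\ket{\mathrm{in}(v)}$, with a random Pauli operator applied to each message from $\sB_n$ to $\sD$. Then dephase the output qubit, and call the resulting state $\omega$. We have $\ket\Psi\bra\Psi\le2^\kappa\omega$. In this process, the players in $G_j$ receive only maximally mixed states from the others. Hence $\omega_{S_jG_j}=\frac\id2\otimes\omega_{G_j}$. Let $d_j=\rD(\Psi_{G_j}\|\omega_{G_j})$. By data processing,
\[
d_{j+1}\ge\rD\big(\Psi_{S_jG_j}\,\big\|\,\tfrac\id2\otimes\omega_{G_j}\big)=d_j+1-\rH(S_j|G_j)_\Psi .
\]
We have $d_1\ge0$, and $d_{n+1}\le\kappa$ by Eq.~\eqref{eq:D}. Summing over $j$ gives $I_{\rm A}\le\kappa/n$.
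\end{proof}

\subsection{Bounding Bob's Information}

\begin{lemma}\label{lem:bob}
Initially $I_{\rm B}\le7rsT/n$. Each message, in either direction, changes $I_{\rm B}$ by at most $4s/n$.
\end{lemma}

\begin{proof}
Fix $j$ and $x^{j+1},\dots,x^n$. Let $\rho_x$ be Bob's unnormalized reduced state when $\sigma_j=0$ and $x^j$ is fixed to $x$, with the other private variables in superposition as before. It does not depend on $\ell$. For a string $z$, let $\rho_z$ be the average of $\rho_x$ over all extensions $x$ of $z$. Let $\bar\rho=\E_x\rho_x$ and $\tau=\Tr\bar\rho$. By Eq.~\eqref{eq:norm}, the mean of $\tau$ over the fixed variables is at most~2.

Alice holds the suffix of $x^j$ and uses it only as a control. So Bob's reduced states in $\psi_c^{00}$ and $\psi_c^{10}$ are $\rho_z$ and $\rho_{z'}$, where $z'$ is $z$ with its last symbol flipped. Their average is $\rho_{z[1,\ell-1]}$. The sum over $\ell$ therefore telescopes:
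\begin{equation}\label{eq:tel}
\sum_{\ell=1}^n\E_z\,\chi_B(\psi_c^{00},\psi_c^{10})=\rH(\bar\rho)-\E_x\rH(\rho_x)=\tau\big(n-\rH(X|B)\big).
\end{equation}
The last entropy refers to the state $\frac1\tau\E_x\ket x\bra x\otimes\rho_x$; if $\tau=0$, all terms vanish. The same identity holds with a message $C$ adjoined to $B$, and the two values differ by $\tau\,\rI(X:C|B)\le2s\tau$. Dividing by $n$ and averaging proves the second claim.

For the first claim, let $\omega$ be Bob's state after the filter is run with $\sigma_j=0$, with no conditioning, and with a random Pauli operator applied to each message he receives. It does not depend on $x$. The projection onto acceptance acts on Alice's side, so it can only decrease Bob's reduced operator. Hence initially $\rho_x\le2^\kappa\omega$. By Eq.~\eqref{eq:D}, the quantity in Eq.~\eqref{eq:tel} is
\[
\E_x\rD(\rho_x\|\omega)-\rD(\bar\rho\|\omega)\le\kappa\tau-\tau\log\tau\le\kappa\tau+1 .
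\]
Thus $I_{\rm B}\le(2\kappa+1)/n\le7rsT/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Select one of the $r$ runs uniformly at random. For each context, apply Lemma~\ref{lem:cp} to this run alone, taking the three vectors just before it as the initial vectors. From now on, expectations are over the context, the selected run, and the coins.

Each party receives $rT$ messages in total. By Lemmas~\ref{lem:alice} and~\ref{lem:bob}, at all times $I_{\rm A}\le5rsT/n$ and $I_{\rm B}\le11rsT/n$. Together with the second claim of Lemma~\ref{lem:bob}, this gives
\[
\E(\alpha_0+\beta_0)\le16rsT/n,\qquad \E\sum_{i=1}^{2T}\alpha_i\le8sT/n .
\]
Lemma~\ref{lem:alice} does not bound the effect of an individual message from Alice, and this is the reason for having $r$ runs. Over all runs, the increases of $I_{\rm A}$ add up to at most $2rsT/n$. Since $I_{\rm A}\ge0$, the decreases add up to at most $5rsT/n$. The selected run receives a $1/r$ share on average, so
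\[
\E\sum_{i=1}^{2T}\beta_i\le7sT/n .
\]
Let $\delta=(\E\Delta^2)^{1/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:delta}
\delta^2\le24\,\E\Big[2(\alpha_0+\beta_0)+4T\sum_{i=1}^{2T}(\alpha_i+\beta_i)\Big]\le\frac{24\,sT\,(32r+60T)}n .
\end{equation}

It remains to show that $\delta$ is at least a constant. Let $\Pi$ project onto rejection in the selected run, and put
\[
L_{\xi\sigma}=\big(\E\|\psi^{\xi\sigma}\|^2\big)^{1/2},\qquad R_{\xi\sigma}=\big(\E\|\Pi\hat\psi^{\xi\sigma}\|^2\big)^{1/2}.
\]
These numbers have the following properties.
\begin{itemize}
\item $L_{00}^2+L_{01}^2=2$ by Eq.~\eqref{eq:norm}, and $R_{00}^2+R_{01}^2\le4/5$ because each run rejects with probability at most $2/5$.
\item $L_{10}=L_{00}$ and $R_{10}=R_{00}$. Indeed, flipping the last symbol of $z$ preserves the distribution of $c$ and exchanges the inputs $00$ and $10$.
\item $R_{11}^2\ge\frac23L_{11}^2$. Indeed, $\psi^{11}$ does not depend on the coins of the selected run. That run acts on fresh registers, controlled on $e$, and for every $e$ it executes $\mathcal V_\pi$ on an ill-formed word. So soundness applies to each component of $\psi^{11}$.
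\end{itemize}

Suppose $\delta\le1/40$. Apply Eq.~\eqref{eq:cp2} to the identity and to $\Pi$. With Minkowski's inequality, this gives $|L_{01}-L_{00}|\le\delta$ and $|R_{01}-R_{00}|\le\delta$. Hence $L_{01}\ge1-\delta$ and $R_{00}\le\sqrt{2/5}+\delta$. Eqs.~\eqref{eq:cp1} and~\eqref{eq:cp3} then yield
\[
R_{11}\le\sqrt{2/5}+3\delta,\qquad L_{11}^2\ge L_{01}^2-2\delta(L_{00}+L_{01})\ge1-6\delta .
\]
So $R_{11}^2<0.51$, whereas $\frac23L_{11}^2>0.56$. This is a contradiction.

Therefore $\delta>1/40$. Since $r=7(h+5)$ and $T\ge1$, Eq.~\eqref{eq:delta} gives $sT(T+h)=\Omega(n)=\Omega(\sqrt N)$. Only words in $\mathcal H$ were used. \qed

\section{Lower Bounds for Small Error and Quantum Proofs}\label{sec:poly}

\subsection{Approximation by Polynomials}

In this section we identify the symbols $a,b$ with $+1,-1$. The next lemma treats a single block of the word~\eqref{eq:word}. Its proof uses the trace supermartingale of Tropp~\cite{Tropp}.

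\begin{lemma}\label{lem:block}
Let $x\in\{\pm1\}^n$, $\ell\in[n]$ and $\eta\in\{\pm1\}$ be uniform and independent. For each $\ell,\eta$, let $U_{\ell\eta}$ be a contraction on $S$ qubits that depends on $x$ only through $x[1,\ell-1]$. Then for every complex $\zeta\ne0$,
\[
\E_x\big\|\E_{\ell,\eta}(1+\zeta\eta x_\ell)\,U_{\ell\eta}\big\|\le2^{|\zeta|^2(S+1)/n}.
\]
\end{lemma}

\begin{proof}
The Hermitian dilation $\big(\begin{smallmatrix}0&Y\\Y^\dagger&0\end{smallmatrix}\big)$ of an operator $Y$ has largest eigenvalue $\|Y\|$. Let $A_\ell$ and $B_\ell$ be the dilations of $\frac12(U_{\ell,+}+U_{\ell,-})$ and $\frac\zeta{2|\zeta|}(U_{\ell,+}-U_{\ell,-})$. The parallelogram identity gives $A_\ell^2+B_\ell^2\le\id$. Hence $A_\ell\le(\id+A_\ell^2)/2\le\id-B_\ell^2/2$. With $K_\ell=B_\ell/|\zeta|$, the dilation of the operator in the statement is
\[
\frac1n\sum_\ell(A_\ell+|\zeta|x_\ell B_\ell)\le\id+\frac{|\zeta|^2}n\,Q,\qquad\text{where } Q=\sum_\ell\big(x_\ell K_\ell-K_\ell^2/2\big).
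\]
Lieb's concavity theorem implies $\E\Tr\exp(Y+X)\le\Tr\exp(Y+\ln\E e^X)$ for a fixed Hermitian $Y$ and a random Hermitian $X$; see Ref.~\cite{Tropp}. Given $x[1,\ell-1]$, we have $\ln\E e^{x_\ell K_\ell}=\ln\cosh K_\ell\le K_\ell^2/2$. Averaging over $x_n,\dots,x_1$ in this order gives $\E\Tr e^Q\le2^{S+1}$. By Jensen's inequality, the largest eigenvalue of $Q$ has mean at most $(S+1)\ln2$. The lemma follows from $1+t\le e^t$.
\end{proof}

For $z\in\{\pm1\}^n$, let $w_z$ be the following random word of the form~\eqref{eq:word}. The $x^i$ and $\ell_i$ are uniform, and $y^i$ is $x^i[1,\ell_i]$ with its last symbol multiplied by $z_i$. The word is well formed exactly when $z=1^n$. For an algorithm, let $E(w)$ be the operator such that it accepts $w$ from the initial state $\rho$ with probability $\Tr E(w)\rho$.

\begin{theorem}\label{thm:poly}
Consider a $T$-pass, $s$-qubit algorithm and any operator $Z$ on its register. For every $R\ge2$ and every integer $d\ge0$, the function $P(z)=\E\Tr[E(w_z)Z]$ is within $\|Z\|_1\,2^{3R^2sT}R^{-d}$ of a polynomial of degree at most $d$, at every point of $\{\pm1\}^n$.
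\end{theorem}

\begin{proof}
By averaging, we may assume that there are no coins. Let $S=sT$. Draw the last symbol $\eta_i$ of each $y^i$ uniformly and independently, and call the resulting word $w$. The multilinear extension of $P$ to $\mathbb C^n$ is
\begin{equation}\label{eq:ext}
P(z)=\E\Big[\Tr[E(w)Z]\prod_i(1+z_i\eta_ix^i_{\ell_i})\Big].
\end{equation}

Let $\mathcal F_t$ be the channel applied in pass $t$ before the descent. Expand the register in the Pauli basis just before and just after each $\mathcal F_t$. For a channel $\mathcal N$ and Pauli operators $Q,Q'$, the coefficient $2^{-s}\Tr Q'\mathcal N(Q)$ has modulus at most~1. The coefficients of $Z$ have modulus at most $2^{-s}\|Z\|_1$. The last descent and the measurement together contribute a factor of modulus at most $2^s$. Hence
\begin{equation}\label{eq:pauli}
\Tr[E(w)Z]=\sum_{Q,Q'}c_{QQ'}\ 2^{-S}\Tr\big[Q'\,(\mathcal F_1\otimes\cdots\otimes\mathcal F_T)(Q)\big].
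\end{equation}
Here the sum is over the $16^S$ pairs of Pauli operators on $S$ qubits. Each $c_{QQ'}$ depends only on $x^1,\dots,x^n$, and $|c_{QQ'}|\le\|Z\|_1$.

The tensor product equals $\mathcal B_n\mathcal A_n\cdots\mathcal B_1\mathcal A_1$, where $\mathcal A_i$ and $\mathcal B_i$ are channels on $S$ qubits that depend only on $x^i$ and on $y^i$, respectively. Fix $Q,Q'$, and fix $z$ with all $|z_i|=R$. Define
\[
O_n=Q',\qquad O_{i-1}=\mathcal A_i^*\Big(\E_{\ell_i,\eta_i}(1+z_i\eta_ix^i_{\ell_i})\,\mathcal B_i^*(O_i)\Big).
\]
The operator $O_i$ depends only on $x^{i+1},\dots,x^n$, and the adjoint of a channel does not increase the operator norm. So Lemma~\ref{lem:block} gives $\E\|O_{i-1}\|\le2^{R^2(S+1)/n}\,\E\|O_i\|$. The pair $Q,Q'$ in Eq.~\eqref{eq:pauli} contributes at most $\|Z\|_1\E\|O_0\|$ in modulus to Eq.~\eqref{eq:ext}. Therefore
\[
|P(z)|\le\|Z\|_1\,2^{4S+R^2(S+1)}\le\|Z\|_1\,2^{3R^2S}.
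\]

Now take $z\in\{\pm1\}^n$, and apply Cauchy's estimate to $t\mapsto P(tz)$ on the circle $|t|=R$. The homogeneous part of $P$ of degree $k$ has modulus at most $\|Z\|_12^{3R^2S}R^{-k}$ at $z$. Summing over $k>d$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:more}}

We use the following result of Buhrman, Cleve, de Wolf and Zalka~\cite{BCWZ}; see also~\cite[Theorem~3.2]{ST}. The functions below are real, so we may take real parts of their approximations.

\begin{fact}\label{fact:and}
For $0<\varepsilon\le1/3$, a real polynomial that is within $\varepsilon$ of the indicator of $1^n$ on $\{\pm1\}^n$ has degree $\Omega\big(\sqrt{n\min\{n,\log(1/\varepsilon)\}}\big)$.
\end{fact}

\paragraph{Part (a).}
At the cost of a constant factor in space, we may assume $\varepsilon\le1/6$. Let $L=\log(1/\varepsilon)$, so that $L\le4n$. Apply Theorem~\ref{thm:poly} with $Z=\ket0\bra0$ and $d=\lceil(3R^2sT+L)/\log R\rceil$. The resulting polynomial is within $2\varepsilon$ of the indicator of $1^n$. By Fact~\ref{fact:and}, $d\ge c_0\sqrt{nL}$ for an absolute constant $c_0>0$. Since $L\le2\sqrt{nL}$, a sufficiently large constant $R$ makes $L/\log R\le\frac12c_0\sqrt{nL}$. Hence $sT=\Omega(\sqrt{nL})$.

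\paragraph{Part (b).}
We remove the quantum proof by taking the trace of a power, as in Ref.~\cite{Vya}. Let $g=h+s$ and $k=2g+2$. The claim is trivial if $g>n$, so assume $g\le n$. Define
\[
\Phi(z)=\E\sum_\pi\Tr\big[E_\pi(w_z)^k\big].
\]
Completeness gives $\Phi(1^n)\ge(2/3)^k$. For $z\ne1^n$, soundness gives $0\le\Phi(z)\le2^g3^{-k}\le2^{-g-2}\,\Phi(1^n)$.

Let $Z$ be the cyclic shift of $k$ registers, so that $\Tr E^k=\Tr[E^{\otimes k}Z]$ and $\|Z\|_1=2^{ks}$. The operator $E_\pi^{\otimes k}$ describes $k$ independent copies of $\mathcal V_\pi$ run side by side, all of which must accept. Apply Theorem~\ref{thm:poly} to each $\pi$, with $R=2$ and $d=16ksT$. This approximates $\Phi/\Phi(1^n)$ to within
\[
2^{h+k+ks+12ksT-d}\le2^{-k}\le2^{-g-2}.
\]
The polynomial is thus within $2^{-g-1}$ of the indicator of $1^n$. By Fact~\ref{fact:and}, $ksT=\Omega(\sqrt{ng})$. Since $k\le4g$, we get $gs^2T^2=\Omega(n)$. \qed

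\appendix

\section{Upper Bounds}\label{app:upper}

We prove Theorem~\ref{thm:upper} with the polynomial test of Refs.~\cite{AW,CCMT} and with height-indexed fingerprints as in Ref.~\cite{MMN}. Arithmetic is modulo a prime $q\in(N^3,2N^3]$.

\paragraph{Part (a).}
The verifier tracks the height, that is, the number of opening symbols minus the number of closing symbols. It rejects if the height becomes negative or does not end at zero. Otherwise the symbols form nested pairs. The \emph{level} $y_i$ of the $i$th symbol is the larger of the heights before and after it. Give $b$ the value $1$, give $\bar b$ the value $-1$, and give $a,\bar a$ the value $0$. A pair is correct exactly when its values sum to zero.

Cut the word into blocks of length $B=\lceil\sqrt N\rceil$. Call a closing symbol \emph{external} if its partner lies in an earlier block. These are the symbols that take the height to a new strict minimum within their block, so the verifier recognizes them on arrival.

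The first test checks the pairs inside blocks. Let $\delta_y$, for $0\le y<B$, be the Lagrange basis polynomials on $\{0,\dots,B-1\}$. Distinct levels within a block are distinct modulo $B$, and in this test we reduce levels modulo~$B$. Let $\Sigma_y(i)$ be the total value of the non-external symbols at level $y$ in the current block, up to and including position $i$. Define
\[
G(X)=\sum_i\delta_{y_i}(X)\Big(\sum_y\delta_y(X)\,\Sigma_y(i)\Big)^2,
\]
where $i$ ranges over the non-external closing symbols. Then $\deg G<3B$ and $\sum_yG(y)=\sum_i\Sigma_{y_i}(i)^2$. The latter integer is less than $q$, and it is zero exactly when all pairs inside blocks are correct. The verifier evaluates $G$ at a secret random point by maintaining the inner and the outer sum. The proof contains a polynomial $G'$ of degree less than $3B$. The verifier checks that $\sum_yG'(y)=0$ and that $G'$ agrees with $G$ at the secret point. An incorrect pair escapes this test with probability at most $3B/q$.

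The second test checks the remaining pairs. The proof lists the minimum height of each block, endpoints included, and the verifier checks the list as it reads. Let $o(i)$ be the number of the block that contains the opening symbol of the pair of $i$. This is the current block, unless $i$ is external. In that case it is the last earlier block whose minimum is below $y_i$. The verifier checks that $\sum_i\mathrm{value}(i)\,X^{N\cdot o(i)+y_i}$ vanishes at a random point. Correct pairs cancel in this polynomial, and each exponent belongs to at most one pair that crosses blocks. So, if the pairs inside blocks are correct, the polynomial is zero exactly when all pairs are correct. Its degree is $O(N^{3/2})$, so the test errs with probability $o(1)$.

The proof has $O(B\log N)$ bits, and the verifier stores $O(\log N)$ bits.

\paragraph{Part (b).}
The lower bound under the promise was proved in Section~\ref{sec:lb}. For the upper bound, let $\ell_i=|y^i|$, and let $\eta_i$ be the last symbol of $y^i$. On $\mathcal H$ it suffices to check that $x^i_{\ell_i}=\eta_i$ whenever $y^i$ is nonempty. We give two verifiers.

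For the first, arrange $[n]$ in $K\le n$ rows and $\lceil n/K\rceil$ columns, and view the symbols as bits. Let $\tilde x^i_u(X)$ be the polynomial of degree less than $K$ that interpolates column $u$ of $x^i$. Apply the first test of part (a), with the Lagrange basis on the rows, to
\[
G(X)=\sum_{i:\,\ell_i>0}\delta_{\mathrm{row}(\ell_i)}(X)\big(\tilde x^i_{\mathrm{col}(\ell_i)}(X)-\eta_i\big)^2 .
\]
Each pass accumulates the terms for a $1/T$ share of the columns. It stores one field element for each such column of the current $x^i$. The proof has $O(K\log N)$ bits, and no proof is needed if $K=1$. Taking $K$ as large as $h$ permits gives space $O\big((1+n/(T(h+1)))\log^2N\big)$.

The second verifier uses no proof. It simulates Grover search, in the manner of Ref.~\cite{BCW}. A coherent query to the bit $[x^i_{\ell_i}\ne\eta_i]$ takes two passes and $O(\log N)$ qubits. Controlled on the index $i$, it adds $(\ell_i,\eta_i)$ to a register, compares this with $x^i$ during the descent, and subtracts it again in the next pass. For $T$ above a suitable constant, split the indices into $O(1+n/T^2)$ groups of size $O(T^2)$, and search all groups in parallel with one-sided error. This takes $T$ passes and $O((1+n/T^2)\log N)$ qubits.

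The better of the two verifiers meets the stated bound. \qed

\end{document}
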